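\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\BagErr}{\mathsf{BagErr}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{PAC Learning Linear Thresholds from Label Proportions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from label proportions, the learner receives bags of feature-vectors
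and is told only how many vectors in each bag are positive. Brahmbhatt, Saket and
Raghuveer proved that linear threshold functions can be learnt properly and
efficiently from such bags when the feature-vectors come from an unknown Gaussian
$N(\bm\mu,\bm\Sigma)$ conditioned on their labels.

We give a short proof of their general theorem. Bag sums reveal the within-class
covariance, so Fisher's discriminant can be computed without labels. One quadratic
inequality shows that it is nearly normal to the target hyperplane, and a search
along it supplies the offset and the sign. The only outside tools are textbook
concentration bounds. The argument also yields a stronger result:
$O(q^4\eps^{-2}\log(q/\eps)(d+\log(1/\delta)))$ bags of size $q$ suffice in
dimension $d$ for error $\eps$ and confidence $1-\delta$, whatever the mean, the
covariance and the offset of the target.
\end{abstract}

\section{Introduction}
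In \emph{learning from label proportions} (LLP), examples arrive in groups called
\emph{bags}. The learner sees every feature-vector of a bag but only the average of
their labels, and must nevertheless classify individual vectors well. We consider
targets that are \emph{linear threshold functions} (LTFs),
$f(\mb x)=\pos(\mb r_*\tp\mb x+c_*)$ with $\mb r_*\neq\mb 0$, where $\pos$ is the
indicator of $(0,\infty)$. A hypothesis \emph{satisfies} a bag if it labels the
correct number of its vectors positive.

Saket \cite{Saket21,Saket22} showed that finding an LTF which satisfies most of a
given set of bags is NP-hard, even if some LTF satisfies them all. Brahmbhatt, Saket
and Raghuveer \cite{BSR} then showed that the problem is tractable for random bags
over a Gaussian. Their analysis tracks the mean, the spectrum of the covariance and
the offset through a long chain of estimates, and all three appear in the final
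bound. We show that the proof becomes much shorter when they are eliminated.

\medskip\noindent
\textbf{Main result} (Informal): From bags of size $q$ with exactly $k$ positive
vectors, $0<k<q$, every LTF can be properly learnt over every nondegenerate Gaussian
in time polynomial in $d$, $q$, $1/\eps$ and $\log(1/\delta)$ alone. When $k=q/2$ the
target is learnt up to complementation, which the bags cannot detect.

\subsection{Related Work}
The closest work is \cite{BSR}, which contains the only earlier proof of the theorem
that we know of. We keep its plan: optimize a ratio of two variances to get a
direction, then choose the offset and sign by counting satisfied bags. The
observation that low bag error forces low instance error is also due to \cite{BSR},
where it is combined with generalization bounds from \cite{Yu,Saket22}. Moment methods
for LLP appear earlier in \cite{QSCL}.

The ratio we use is Fisher's \cite{Fisher}. Its affine invariance was exploited for
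clustering by Brubaker and Vempala \cite{BV}. Heintz, Francart and Bertrand
\cite{HFB} observed that it can be optimized without labels if the within-class
covariance is known; in our setting the bags supply that covariance. Moments and
subgaussianity of Gaussians truncated by a halfspace are also used by Liu, Sridharan,
Steurer and Wiedmer \cite{LSSW}, whose goal is to recover the Gaussian from samples on
one side. Two of our steps are standard devices: comparing an empirical optimizer
with the true parameter (the ``basic inequality'', see \cite[Ch.~8]{Wainwright}), and
the fact, familiar from L\'evy's concentration function, that adding an independent
summand cannot increase the largest atom of a distribution.

Secs.~\ref{sec:defn}--\ref{sec:tech} give the model, the theorem and an overview.
The whole proof is in Secs.~\ref{sec:prelim}--\ref{sec:proof} and uses no result of
\cite{BSR}.

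\subsection{Problem Definition}\label{sec:defn}
\begin{definition}[Bag Oracle \cite{BSR}]
Let $\mc D$ be a distribution on $\R^d$ and $f:\R^d\to\{0,1\}$, and write $\mc D_a$
for $\mc D$ conditioned on $f=a$. For $1\le k\le q-1$, a call to
$\mathsf{Ex}(f,\mc D,q,k)$ returns an unordered bag of $q$ independent vectors, of
which $k$ have law $\mc D_1$ and $q-k$ have law $\mc D_0$.
\end{definition}
We write $\BagErr(h):=\Pr_B[\sum_{\mb x\in B}h(\mb x)\ne k]$ for the probability that
$h$ fails to satisfy a bag from the oracle. As in \cite{BSR}, algorithms use real
arithmetic and a polynomial time eigenvector routine. Logarithms are natural, and
$\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Our results}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $q\ge2$,
$1\le k\le q-1$ and $\eps,\delta\in(0,1/3)$. Let $f$ be an LTF and
$\mc D=N(\bm\mu,\bm\Sigma)$ with $\bm\Sigma$ positive definite. Given
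\begin{equation}\label{eq:m}
 m\ \ge\ C\,\frac{q^4\log(q/\eps)}{\eps^2}\Bigl(d+\log\frac1\delta\Bigr)
\end{equation}
bags from $\mathsf{Ex}(f,\mc D,q,k)$, Algorithm~\ref{alg:main} takes
$\mathrm{poly}(m)$ time and returns $h(\mb x)=\pos(\hat{\mb r}\tp\mb x+\hat c)$ such
that, with probability at least $1-\delta$,
\begin{itemize}
\item if $k\ne q/2$, then $\Pr_{\mc D}[h\ne f]\le\eps$;
\item if $k=q/2$, the same bound holds for $h$ or for
$\tilde h(\mb x):=\pos(-\hat{\mb r}\tp\mb x-\hat c)$.
\end{itemize}
\end{theorem}
The algorithm knows neither $\bm\mu$ nor $\bm\Sigma$. The general theorem of
\cite{BSR}, their Theorem~1.5, has the same conclusion for $q>2$ with $m$ of order
\begin{equation}\label{eq:old}
 \frac{d\,q^8}{\eps^4}\log\frac d\delta\cdot
 \frac{\ell^2}{\Phi(\ell)^2(1-\Phi(\ell))^2}
 \Bigl(\frac{\lambda_{\max}}{\lambda_{\min}}\Bigr)^4
 \Bigl(\frac{\sqrt{\lambda_{\max}}+\|\bm\mu\|}{\sqrt{\lambda_{\min}}}\Bigr)^4,
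 \qquad \ell=-\frac{c_*+\mb r_*\tp\bm\mu}{\|\bm\Sigma^{1/2}\mb r_*\|}.
\end{equation}
Here $\lambda_{\max},\lambda_{\min}$ are the extreme eigenvalues of $\bm\Sigma$ and
$\Phi$ is the standard normal cdf. The factor $\ell^2$ has to be read as
$\max\{1,\ell^2\}$, as in their subgaussian estimates, since otherwise the bound
vanishes at $\ell=0$. All factors after the dot are then at least $1$. Since
$\log(q/\eps)\le q/\eps$ and $d+\log(1/\delta)\le 2d\log(d/\delta)$,
Theorem~\ref{thm:main} implies their theorem. (A value of $\eps$ or $\delta$ that is
at least $1/3$ can be replaced by $1/4$.)

Remark~\ref{rem:hom} recovers their Theorem~1.4, which asks for a homogeneous
hypothesis in the centered case. Their Theorem~1.3, a separate linear time algorithm
for a special case of $N(\mb 0,\mb I)$, is not treated here.

\subsection{Our Techniques}\label{sec:tech}
\textbf{Change coordinates once.} The algorithm commutes with invertible affine maps,
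and these preserve classification error. So the entire analysis can take place over
$N(\mb 0,\mb I)$ with a target that depends on one coordinate. In \cite{BSR} these
coordinates are used for moment estimates, but errors are measured in the original
ones. Staying in the new coordinates removes their Lemmas~2.1 and~2.3, along with all
dependence on $\bm\mu$ and $\bm\Sigma$.

\medskip\noindent
\textbf{Compare a bag sum with a bag member.} The label of a random member of a bag
is random, but the number of positives in the bag is not. Thus the variance of a
member has a between-class term, and the variance of the normalized sum does not. The
ratio of the two has the same population optimizer as the ratio in \cite{BSR}, which
is built from pairs drawn without replacement, but for sums the analysis is just the
law of total variance. We need no formulas for the moments of a general truncated
Gaussian. The offset also cancels in a difference of two bag sums. Together with
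one elementary tail bound, this replaces their Appendices~B.2 and~E.

\medskip\noindent
\textbf{Test one vector.} Appendices~B.4 and~C.1 of \cite{BSR} approximate the ratio
uniformly and bound its decay away from the optimum. We use only that the minimizer
does at least as well as the true normal. This is a quadratic inequality whose
leading term cancels exactly, which also improves $\eps^{-4}$ to $\eps^{-2}$ up to a
logarithm.

\medskip\noindent
\textbf{From bags to instances.} Along a fixed direction, the probability of
satisfying a bag is a difference of two cdfs, so no bag-level VC bound is needed.
Finally, if a sum of independent bits is nearly constant, then so is each bit. These
two remarks replace the generalization theorem, the binomial estimates and the case
analysis of their Appendix~D.

\section{Preliminaries}\label{sec:prelim}
\textbf{Standard concentration bounds.} The subgaussian norm is
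$\|Y\|_{\psi_2}:=\inf\{K>0:\E e^{Y^2/K^2}\le2\}$. It is $O(1)$ if
$\Pr[|Y|>t]\le2e^{-t^2/2}$ for all $t\ge0$, and independent mean-zero variables
satisfy $\|\sum_iY_i\|_{\psi_2}^2=O(\sum_i\|Y_i\|_{\psi_2}^2)$
\cite[Props.~2.5.2 and~2.6.1]{VerBook}. We use two further textbook results.

\begin{proposition}[{Covariance estimation; \cite[Rem.~5.40]{VerNotes},
\cite[Thm.~6.5]{Wainwright}}]\label{prop:cov}
Let $\mb Z\in\R^d$ have independent mean-zero coordinates of subgaussian norm at most
$K$, and let $\tau,\delta\in(0,1)$. For $n\ge C_K(d+\log(1/\delta))/\tau^2$ iid copies,
where $C_K$ depends only on $K$, we have
$\|\frac1n\sum_j\mb Z_j\mb Z_j\tp-\E\,\mb Z\mb Z\tp\|\le\tau$ with probability at
least $1-\delta$.
\end{proposition}

\begin{proposition}[Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}]\label{prop:dkw}
If $F_n$ is the empirical cdf of $n$ iid reals with cdf $F$, then
$\Pr[\sup_t|F_n(t)-F(t)|>\tau]\le2e^{-2n\tau^2}$ for all $\tau>0$.
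\end{proposition}

\noindent\textbf{Thresholded Gaussians.} Let $G\sim N(0,1)$ have density $\phi$. For
$x,t\ge0$ we have $\phi(x+t)\le e^{-t^2/2}\phi(x)$. Integrating over $x>L$, for any
$L\ge 0$, gives
\begin{equation}\label{eq:tail}
 \Pr[G>L+t\mid G>L]\le e^{-t^2/2},\qquad\text{and at $L=0$,}\qquad
 \Pr[|G|>t]\le e^{-t^2/2}.
\end{equation}

\begin{lemma}\label{lem:trunc}
For $L\ge0$, let $G_+$ and $G_-$ be $G$ conditioned on $G>L$ and on $G\le L$. Then
\begin{itemize}
\item[\textnormal{(i)}] the density of $G_-$ is at most $2\phi\le1$;
\item[\textnormal{(ii)}] $G_+-L$ and $G_-$ have subgaussian norm $O(1)$ and second
moment at most $4$;
\item[\textnormal{(iii)}] $\Delta:=\E G_+-\E G_-\ge\max\{L,\sqrt{2/\pi}\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) holds because $\Pr[G\le L]\ge1/2$. By \eqref{eq:tail} and (i), both variables
in (ii) have tails at most $2e^{-t^2/2}$, and $\int_0^\infty4te^{-t^2/2}dt=4$. For
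(iii), note that $\E G_-\le0$, $\E G_+\ge L$ and $\E G_+\ge\E[G\mid G>0]=\sqrt{2/\pi}$.
\end{proof}

\noindent\textbf{Standard position.} We say that $(f,\mc D)$ is in \emph{standard
position} if $\mc D=N(\mb 0,\mb I)$ and the hyperplane of $f$ is $\{x_1=L\}$ with
$L\ge0$. Either side may be the positive one. Every instance is brought to this form
by a substitution $\mb x=\bm\mu+\bm\Sigma^{1/2}\mb O\mb y$: take $\mb O$ orthogonal
with first column parallel to $\bm\Sigma^{1/2}\mb r_*$, and choose its sign to make
$L\ge0$.

In standard position a bag consists of $pq$ vectors whose first coordinate has the
law of $G_+$ and $(1-p)q$ vectors whose first coordinate has the law of $G_-$. All
other coordinates are $N(0,1)$, and all $qd$ coordinates are independent. Here $p$ is
$k/q$ or $1-k/q$, so $p(1-p)\ge1/(2q)$.

\medskip\noindent
\textbf{Bag error bounds instance error.} The next lemma holds for every bag oracle.

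\begin{lemma}\label{lem:bag}
Let $h:\R^d\to\{0,1\}$ be measurable with $\BagErr(h)\le\eps<1/3$. Then either
$\Pr_{\mc D}[h\ne f]\le\eps$, or $k=q/2$ and $\Pr_{\mc D}[1-h\ne f]\le\eps$.
\end{lemma}
\begin{proof}
Call a value \emph{typical} for a random variable if it is taken with probability at
least $1-\eps$. There is at most one such value. Suppose that $Y,Z$ are independent
and finitely supported, and that $N$ is typical for $Y+Z$. Conditioning on $Z$ gives
$\max_y\Pr[Y=y]\ge\Pr[Y+Z=N]$, so $Y$ has a typical value $y$. Likewise $Z$ has a
typical value $z$. Three events of probability greater than $2/3$ must intersect, so
$y+z=N$.

Apply this repeatedly to $\sum_{\mb x\in B}h(\mb x)$, for which $k$ is typical. We find
that $h$ has a typical value $y_a\in\{0,1\}$ under each $\mc D_a$, and that
$ky_1+(q-k)y_0=k$. As $0<k<q$, either $(y_1,y_0)=(1,0)$, or $(y_1,y_0)=(0,1)$ and
$k=q/2$. The claim follows because $\mc D$ is a mixture of $\mc D_0$ and $\mc D_1$.
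\end{proof}

\section{Bag distribution statistics estimation}\label{sec:est}
Algorithm~\ref{alg:est} computes estimates $\mb W$ of the within-class covariance and
$\mb T$ of the total covariance. It takes differences so that no mean has to be
estimated.

\begin{algorithm}[ht]
\caption{Within-class and total covariance}\label{alg:est}
\textbf{Input:} $\mathsf{Ex}(f,\mc D,q,k)$, $n$.\\
1. For $j=1,\dots,n$, draw bags $B_j,B_j'$, pick uniformly random members
$\mb x_j\in B_j$, $\mb x'_j\in B'_j$, and set
\[
 \mb U_j=\frac1{\sqrt{2q}}\Bigl(\sum_{\mb x\in B_j}\mb x-\sum_{\mb x\in B'_j}\mb x\Bigr),
 \qquad \mb V_j=\frac{\mb x_j-\mb x'_j}{\sqrt2}.
\]
2. \textbf{Return} $\mb W=\frac1n\sum_j\mb U_j\mb U_j\tp$ and
$\mb T=\frac1n\sum_j\mb V_j\mb V_j\tp$.
\end{algorithm}

\begin{lemma}\label{lem:est}
In standard position, split off the first coordinate and write
\[
 \mb W=\begin{pmatrix}a&\mb u\tp\\ \mb u&\mb I+\mb E\end{pmatrix},\qquad
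 \mb T=\begin{pmatrix}b&\mb v\tp\\ \mb v&\mb I+\mb F\end{pmatrix}.
\]
There is an absolute constant $C_1$ such that, if $0<\tau\le1/(12q)$ and
$n\ge C_1(d+\log(1/\delta))/\tau^2$, then with probability at least $1-\delta/2$,
\[
 0\le a\le5,\qquad b-a\ge\frac{\Delta^2}{4q},\qquad
 \|\mb u\|,\|\mb E\|,\|\mb F\|\le\tau,\qquad \|\mb v\|\le\tau\Delta.
\]
\end{lemma}
\begin{proof}
Each of $\mb U_j$ and $\mb V_j$ has independent mean-zero coordinates, all but the
first being $N(0,1)$. Call the first coordinates $U$ and $V$.

Match the vectors of $B_j$ to vectors of $B'_j$ with the same label. This writes
$\sqrt{2q}\,U$ as a sum of $q$ independent terms, each a difference of two independent
copies of $G_+-L$ or of $G_-$. By Lemma~\ref{lem:trunc}(ii),
\[
 \|U\|_{\psi_2}=O(1),\qquad \E U^2=\sigma^2:=p\Var G_++(1-p)\Var G_-\le4.
\]
Next, $\sqrt2\,V$ is a difference of two independent draws from the $(p,1-p)$ mixture
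of $G_+$ and $G_-$. By Lemma~\ref{lem:trunc}(ii),(iii) and the law of total variance,
\[
 \|V\|_{\psi_2}=O(1+L)=O(\Delta),\qquad \E V^2=\sigma^2+p(1-p)\Delta^2.
\]
Apply Proposition~\ref{prop:cov}, with failure probability $\delta/4$ each time, to
the $\mb U_j$ and to the $\mb V_j$ with first coordinate divided by $\Delta$. The norm
of a block is at most that of the matrix, so we get the stated bounds on
$\mb u,\mb v,\mb E,\mb F$, as well as $|a-\E U^2|\le\tau$ and
$|b-\E V^2|\le\tau\Delta^2$. Thus $a$, an average of squares, lies in $[0,5]$. Since
$\Delta^2\ge1/2$,
\[
 b-a\ \ge\ p(1-p)\Delta^2-\tau\Delta^2-\tau\ \ge\
 \Bigl(\frac1{2q}-3\tau\Bigr)\Delta^2\ \ge\ \frac{\Delta^2}{4q}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\begin{algorithm}[ht]
\caption{Learning an LTF over an unknown Gaussian}\label{alg:main}
\textbf{Input:} $\mathsf{Ex}(f,\mc D,q,k)$, $m$. Let $n=\lfloor m/3\rfloor$.\\
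1. Obtain $\mb W$ and $\mb T$ from Algorithm~\ref{alg:est}.\\
2. Find $\mb w\ne\mb 0$ minimizing $\mb w\tp\mb W\mb w/\mb w\tp\mb T\mb w$.\\
3. Draw $n$ fresh bags. \textbf{Return} a member $h$ of
$\mc H_{\mb w}:=\{\pos(\pm\mb w\tp\mb x-t):t\in\R\}$ that satisfies the largest number
of them.
\end{algorithm}

The $\mb V_j$ have densities and $n\ge d$, so $\mb T$ is almost surely positive
definite. Step~2 multiplies a bottom eigenvector of $\mb T^{-1/2}\mb W\mb T^{-1/2}$ by
$\mb T^{-1/2}$. Step~3 sorts the $qn$ projections and tries at most $qn+1$ thresholds
for each sign. The running time is therefore $\mathrm{poly}(m)$.

Put
\[
 s:=\frac{\eps}{6q},\qquad \eta:=\frac{s}{\sqrt{2\log(1/s)}}\le s,
\]
and write $\mb w=(w_1,\mb z)$ with $\mb z\in\R^{d-1}$. The next two lemmas assume
standard position and \eqref{eq:m} with $C$ large enough.

\begin{lemma}\label{lem:dir}
With probability at least $1-\delta/2$, every minimizer in Step~2 has
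$\|\mb z\|\le\eta|w_1|$.
\end{lemma}

\begin{lemma}\label{lem:off}
Fix $\mb w\ne\mb 0$ with $\|\mb z\|\le\eta|w_1|$. With probability at least
$1-\delta/2$, every possible output $h$ of Step~3 has $\BagErr(h)\le\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mb x=\bm\mu+\bm\Gamma\mb y$ be the substitution that leads to standard position.
Running the algorithm on the vectors $\mb y$ replaces $\mb U_j,\mb V_j$ by
$\bm\Gamma^{-1}\mb U_j,\bm\Gamma^{-1}\mb V_j$. Hence $\mb w$ is a minimizer for the
original data exactly when $\bm\Gamma\tp\mb w$ is one for the new data. The classes
$\mc H_{\mb w}$ and $\mc H_{\bm\Gamma\tp\mb w}$ consist of the same classifiers,
written in the two coordinate systems. We may therefore assume standard position.

The bags of Step~3 are independent of $\mb w$, so Lemmas~\ref{lem:dir}
and~\ref{lem:off} give $\BagErr(h)\le\eps$ with probability at least $1-\delta$. Now
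apply Lemma~\ref{lem:bag}, noting that $\tilde h=1-h$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:off}]
We first exhibit a good member of $\mc H_{\mb w}$. Rescaling $\mb w$ does not change
this class, so take $w_1=1$. For each vector $\mb x$ of a bag,
$\mb w\tp\mb x=x_1+\xi$ with $\xi\sim N(0,\|\mb z\|^2)$. The classifier
$\pos(\mb w\tp\mb x-L+s)$ agrees with $\pos(x_1-L)$ unless $|\xi|>s$ or
$x_1\in(L-2s,L]$. The first event has probability at most $e^{-s^2/(2\eta^2)}=s$ by
\eqref{eq:tail}. The second is impossible for $G_+$, and has probability at most $2s$
for $G_-$ by Lemma~\ref{lem:trunc}(i). Up to null sets, $f$ is $\pos(x_1-L)$ or its
complement, and $\mc H_{\mb w}$ is closed under complements. A union bound over the
bag thus gives $g\in\mc H_{\mb w}$ with $\BagErr(g)\le3qs=\eps/2$.

Now fix a sign, and let $Y_1\ge\dots\ge Y_q$ be the values of $\pm\mb w\tp\mb x$ on a
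bag. The threshold $t$ satisfies the bag exactly when $Y_{k+1}\le t<Y_k$, an event with
indicator $\mb 1[Y_{k+1}\le t]-\mb 1[Y_k\le t]$. Apply Proposition~\ref{prop:dkw} with
accuracy $\eps/8$ to $Y_k$ and $Y_{k+1}$, for both signs. Except with probability
$8e^{-n\eps^2/32}\le\delta/2$, every member of $\mc H_{\mb w}$ has empirical bag error
within $\eps/4$ of its true bag error. In that case
$\BagErr(h)\le\BagErr(g)+\eps/2\le\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dir}}
Take $\tau=\eta/(400q)$. Since $\tau^{-2}=O(q^4\eps^{-2}\log(q/\eps))$,
Lemma~\ref{lem:est} applies, and we assume its conclusions. Then
$\theta:=a/(b-a)$ lies in $[0,20q/\Delta^2]$. As $\Delta^2\ge1/2$, both $\theta$ and
$\theta\Delta$ are at most $40q$.

At the first coordinate vector the ratio in Step~2 equals $a/b=\theta/(1+\theta)$. A
minimizer $\mb w$ does at least as well, which says that $\mb w\tp\mb M\mb w\le0$ for
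\[
 \mb M:=(1+\theta)\mb W-\theta\mb T
 =\begin{pmatrix}0&\mb g\tp\\ \mb g&\mb I+\mb R\end{pmatrix},
 \qquad
 \begin{aligned}
 \mb g&:=(1+\theta)\mb u-\theta\mb v,\\
 \mb R&:=(1+\theta)\mb E-\theta\mb F.
 \end{aligned}
\]
The corner entry is $a-\theta(b-a)=0$. Both $\|\mb g\|$ and $\|\mb R\|$ are at most
$(1+80q)\tau\le\eta/4$. Therefore
\[
 0\ \ge\ \mb w\tp\mb M\mb w
 \ \ge\ \Bigl(1-\frac\eta4\Bigr)\|\mb z\|^2-\frac\eta2\,|w_1|\,\|\mb z\|
 \ \ge\ \frac{\|\mb z\|}2\bigl(\|\mb z\|-\eta|w_1|\bigr),
\]
and so $\|\mb z\|\le\eta|w_1|$.\qed

\begin{remark}[Homogeneous hypotheses]\label{rem:hom}
If $\bm\mu=\mb 0$ and $c_*=0$, Step~3 may be restricted to $t=0$. The change of
coordinates is then linear and $L=0$. With $w_1=1$, the classifiers
$\pos(\mb w\tp\mb x)$ and $\pos(x_1)$ differ with probability
$\arctan(\|\mb z\|)/\pi\le\eta/\pi$ under $\mc D$, and hence with probability at most
$\eta\le s$ under each $\mc D_a$. So one of $\pos(\pm\mb w\tp\mb x)$ can serve as $g$
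in the proof of Lemma~\ref{lem:off}, and nothing else changes.
\end{remark}

\section{Conclusion and Future work}
Over a Gaussian, an LTF can be learnt from label proportions by computing Fisher's
discriminant from bag sums and then choosing a threshold. The analysis is uniform in
the Gaussian and in the target. We have not tried to optimize the power of $q$. It
would be interesting to know whether an efficient learner can match the $1/\eps$
dependence of supervised learning while keeping the number of bags linear in $d$.

\end{document}
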